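# The Critical Hölder Exponent of a Scaled Conjugate Gradient Method for Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

We study the scaled conjugate gradient (SCALCG) projection method of Wang and Guan (2013), with no safeguard added. For solvable monotone equations, we prove that the whole sequence of iterates converges to a solution if the mapping is locally Hölder continuous with exponent $\nu>\sqrt2-1$. At $\nu=\sqrt2-1$ the method can fail, even for the gradient of a convex function of two variables. Above the threshold, the residual falls to $\varepsilon$ within $O(\varepsilon^{-2E}\log(1/\varepsilon))$ iterations, where $E=(3+\nu)/(\nu^2+2\nu-1)$. For globally Hölder mappings this bound needs only a Minty condition in place of monotonicity, and in that class the exponent $2E$ is exact.

## 1. Introduction

Let $F:R^n\to R^n$ be continuous and let $\Omega$ be nonempty, closed and convex. We are concerned with the problem
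$$F(x)=0,\quad x\in\Omega, \tag{1}$$
whose solution set is denoted by $S$. The mapping is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. We call $\bar x\in\Omega$ a *Minty point* if
$$\langle F(x),x-\bar x\rangle\ge0,\quad\forall x\in R^n. \tag{2}$$
Letting $x\to\bar x$ along rays shows that every Minty point solves (1). The converse holds when $F$ is monotone or pseudomonotone.

Solodov and Svaiter [1] introduced the hyperplane projection method for monotone equations, and they used an assumption of type (2) for variational inequalities [2]. Wang et al. [3] treated convex constraints. Wang and Guan [4] combined this technique with Andrei's SCALCG direction [5] and a shifted secant vector like that of Xiao and Zhu [6]. Their main result [4, Theorem 8] states that $\liminf\|F(x_k)\|=0$ if $F$ is monotone, $F$ is Lipschitz continuous on $\Omega$, and $S\ne\emptyset$.

Later work removed Lipschitz continuity for directions that satisfy
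$$\langle F(x_k),d_k\rangle\le-c_1\|F(x_k)\|^2,\qquad\|d_k\|\le c_2\|F(x_k)\|. \tag{3}$$
Ou and Li [7] gave a unified analysis of such methods; see also [8, Section 2]. Ibrahim et al. [9] and Hamiss et al. [10] designed particular methods that need no Lipschitz assumption. These results do not cover the method of [4], which has no mechanism enforcing (3). For nonsmooth convex minimization, Asl and Overton [11] showed that the related scaled memoryless BFGS method can fail.

We determine how much continuity the method of [4] needs. For $\sqrt2-1<\nu\le1$, put
$$\kappa=\nu^2+2\nu-1,\qquad E=\frac{3+\nu}{\kappa}. \tag{4}$$
Our results are as follows.

(i) Let $0<\mu\le\nu\le1$. The method converges for all solvable monotone problems that are locally $\mu$-Hölder on $R^n$ and locally $\nu$-Hölder on $\Omega$ if and only if $(1+\mu)(1+\nu)>2$ (Corollary 7 and Theorem 9).

(ii) For globally $\nu$-Hölder mappings with a Minty point and $\nu>\sqrt2-1$, the worst-case number of iterations has order $\varepsilon^{-2E}$, up to one logarithm (Theorems 8 and 10). For Lipschitz mappings, $2E=4$.

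In place of (3), we use a quantity that doubles after every sufficiently short step. The lower bound in (ii) uses mappings that are not monotone.

Section 2 describes the method, Section 3 proves the convergence results, and Section 4 constructs the worst-case examples.

## 2. The Method

Write $F_k=F(x_k)$, $\gamma_k=F_{k+1}-F_k$ and $s_k=t_kd_k$, where $t_k$ is the step length. The directions of [4] are $d_0=-F_0$ and
$$d_{k+1}=-\theta_{k+1}F_{k+1}+\theta_{k+1}\frac{F_{k+1}^Ts_k}{y_k^Ts_k}y_k-\left[\left(1+\theta_{k+1}\frac{y_k^Ty_k}{y_k^Ts_k}\right)\frac{F_{k+1}^Ts_k}{y_k^Ts_k}-\theta_{k+1}\frac{F_{k+1}^Ty_k}{y_k^Ts_k}\right]s_k, \tag{5}$$
where
$$\theta_{k+1}=\frac{s_k^Ts_k}{y_k^Ts_k},\qquad y_k=\gamma_k+\left(\|F_k\|+\max\left\{0,-\frac{\gamma_k^Ts_k}{\|s_k\|^2}\right\}\right)s_k .$$

We use the notation
$$f_k=\|F_k\|,\quad r_k=\|s_k\|,\quad e_k=\frac{d_k}{\|d_k\|},\quad a_k=-\langle F_k,e_k\rangle,\quad p_k=-\langle F_k,d_k\rangle.$$
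When a single iteration is discussed, we drop the index $k$, mark the index $k+1$ by a prime, and write $\theta=\theta_{k+1}$. Let $v^\perp$ be the component of a vector $v$ orthogonal to $e$, and let $t^+=\max\{t,0\}$. Set
$$g=\langle\gamma,e\rangle,\quad m=fr+g^+,\quad w=\gamma^\perp/m,\quad\tau=\|w\|,\quad\Lambda=1+\frac{\|\gamma\|}{fr},$$
$$b=-\langle F',e\rangle=a-g,\quad q=(F')^\perp+bw,\quad Q=\sqrt{\|q\|^2+b^2}.$$

**Lemma 1.** *If $f,f',r>0$, then $\theta=r/m\ge1/(f\Lambda)$, $1+\tau\le\Lambda$, and*
$$d'=\theta\left[-q+(b+\langle w,q\rangle)e\right], \tag{6}$$
$$p'=\theta Q^2,\qquad a'\ge\frac{Q}{1+\tau},\qquad Q\ge\max\left\{|b|,\ f'-|b|\tau,\ \frac{f'}{1+\tau}\right\}. \tag{7}$$

*Proof.* The definition of $y$ gives $y=m(e+w)$, so $\theta=r/m$. The two bounds involving $\Lambda$ follow from $fr\le m\le fr+\|\gamma\|$.

The first two terms of (5) add up to $-\theta q$. The third equals
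$$\theta\left[(2+\tau^2)b-b+\langle F',w\rangle\right]e=\theta(b+\langle w,q\rangle)e.$$
This proves (6). Since $F'=q-be-bw$ and $q,w\perp e$, we obtain $p'=\theta Q^2$ and
$$f'\le Q+|b|\tau\le(1+\tau)Q.$$
Finally, (6) gives $\|d'\|\le\theta(1+\tau)Q$, and $a'=p'/\|d'\|$. □

**Algorithm 2** (Wang and Guan [4]).

*Step 0.* Take $x_0\in\Omega$, $\sigma,\rho\in(0,1)$, $\xi>0$, and $k=0$.

*Step 1.* If $F_k=0$, stop. Otherwise form $d_k$ as above.

*Step 2.* Let $t_k$ be the largest $t\in\{\xi,\xi\rho,\xi\rho^2,\dots\}$ for which
$$-\langle F(x_k+td_k),d_k\rangle\ge\sigma t\|d_k\|^2, \tag{8}$$
and put $z_k=x_k+t_kd_k$.

*Step 3.* Set
$$x_{k+1}=P_\Omega\left[x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k)\right], \tag{9}$$
increase $k$ by one, and return to Step 1.

By (7), $p_k>0$ whenever $F_k\neq0$. Hence Step 2 terminates, and (8) gives $F(z_k)\ne0$. We have taken the stopping tolerance to be zero, and in asymptotic statements we assume that the algorithm never stops.

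## 3. Convergence Analysis

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It satisfies $\omega(Cr)\le C\omega(r)$ for $C\ge1$.

**Condition B.**

(1) There are moduli $\omega_0$ and $\omega$ such that $\|F(x)-F(y)\|$ is at most $\omega_0(\|x-y\|)$ for $x,y\in R^n$ and at most $\omega(\|x-y\|)$ for $x,y\in\Omega$, and
$$\lim_{r\downarrow0}\frac{\omega_0(r)\,\omega(r\omega_0(r))}{r}=0. \tag{10}$$
If $F$ is monotone, we require this only on each ball, with moduli that may depend on the ball.

(2) There is a Minty point $\bar x\in\Omega$.

Put $R=\|x_0-\bar x\|$ and $D_k=\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|$.

**Lemma 3.** *Under Condition B,*
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-D_k^2,\qquad\|x_{k+1}-x_k\|\le D_k\le r_k. \tag{11}$$
*Moreover, $f_k$, $r_k$ and $\|F(z_k)\|$ are bounded by a constant $M$, and*
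$$\sigma r_k^2\le MD_k,\qquad\sum_kD_k^2\le R^2. \tag{12}$$
*In particular, $r_k\to0$.*

*Proof.* The argument for (11) is that of [1, 3]. By (2) and (8),
$$\langle F(z_k),x_k-\bar x\rangle\ge\langle F(z_k),x_k-z_k\rangle\ge\sigma r_k^2. \tag{13}$$
Using the nonexpansiveness of $P_\Omega$ in (9) and expanding the square gives (11). Thus $x_k$ and $f_k$ are bounded.

If $F$ is monotone, then $\sigma r_k\le-\langle F(z_k),e_k\rangle\le a_k\le f_k$. Otherwise, (13) gives
$$\sigma r_k^2\le R\,[f_k+\omega_0(1)(1+r_k)].$$
In both cases $r_k$ is bounded, and hence so is $F(z_k)$. Now (12) follows from (11) and (13). □

All the points $x_k$, $z_k$ and $x_k+s_k/\rho$ therefore lie in one ball. In the monotone case we fix the moduli of that ball. Define $W_k=\omega_0(r_k)+\sigma r_k$. By (11), $\|\gamma_k\|\le W_k$.

**Lemma 4.** *Suppose that Condition B holds and $t_k<\xi$. Then $a_k\le W_k/\rho$. If also $W_k\le f_k/2$, then*
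$$D_k\le\frac{4r_kW_k}{\rho f_k}. \tag{14}$$

*Proof.* The step length $t_k/\rho$ violates (8), so $a\le\omega_0(r/\rho)+\sigma r/\rho\le W/\rho$. Hence $-\langle F(z),e\rangle\le a+W\le2W/\rho$. Since $\|F(z)\|\ge f-W\ge f/2$, we obtain (14). □

The quantity that replaces (3) is
$$\Phi_k=\begin{cases}a_k,&t_k<\xi,\\ p_k,&t_k=\xi.\end{cases}$$
It is positive. It is also bounded, because $a_k\le M$ and $p_k=a_kr_k/\xi$ when $t_k=\xi$.

**Lemma 5.** *Suppose that Condition B holds, and let $\eta=\min\{\xi/16,\rho/64\}$. Assume that*
$$r_k+W_k/f_k\le\eta \tag{15}$$
*and, if $t_k<\xi$, that*
$$W_k\|\gamma_k\|\le\eta f_k^2r_k. \tag{16}$$
*Then $\Phi_{k+1}\ge2\Phi_k$.*

*Proof.* We show that both $a'$ and $p'$ are at least $2\Phi$. By (15), $f'\ge f-W\ge f/2$.

First let $t_k=\xi$. We have $m(1+\tau)\le fr+2\|\gamma\|\le2\eta f$. So (7) gives
$$Q\ge\frac{f'}{1+\tau}\ge\frac m{4\eta}\ge m.$$
Consequently $a=b+g\le|b|+m\le2Q$. Therefore
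$$a'\ge\frac{Qm}{m(1+\tau)}\ge\frac{ar}{4\eta},\qquad p'=\frac rmQ^2\ge\frac rm\cdot\frac a2\cdot\frac m{4\eta}=\frac{ar}{8\eta}.$$
As $ar=\xi p$, both are at least $2p$.

Now let $t_k<\xi$. By (15) and (16), $\Lambda\le2\eta f/W$. By Lemma 4, $|b|\le a+\|\gamma\|\le2W/\rho$. Hence $|b|\tau\le4\eta f/\rho\le f/4$, and (7) gives $Q\ge f/4$. Lemma 1 now yields
$$\min\{a',p'\}\ge\frac f{16\Lambda}\ge\frac W{32\eta}\ge\frac{\rho a}{32\eta}\ge2a.\qquad\square$$

**Theorem 6.** *Under Condition B, Algorithm 2 satisfies $\liminf\|F_k\|=0$. If in addition every solution is a Minty point, as is the case for monotone $F$, then $\{x_k\}$ converges to a solution of (1).*

*Proof.* Suppose that $f_k\ge\varepsilon>0$ for all $k$. Since $r_k\to0$, (15) holds for large $k$. By concavity, $W_k\le C\omega_0(r_k)$. For large $k$ with $t_k<\xi$, (11) and (14) give
$$\|\gamma_k\|\le\omega(D_k)\le C'\omega(r_k\omega_0(r_k)).$$
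By (10), condition (16) then holds for all sufficiently large such $k$. So $\Phi_k$ eventually doubles at every iteration, which contradicts its boundedness.

Hence $\liminf f_k=0$, and $\{x_k\}$ has a cluster point $x^*\in S$. If $x^*$ is a Minty point, then (11) applies with $\bar x=x^*$, and $x_k\to x^*$. □

**Corollary 7.** *Let $F$ be continuous and monotone, and let $S\neq\emptyset$. Then $\{x_k\}$ converges to a solution in each of the following cases.*

*(a) $F$ is locally Lipschitz on $\Omega$.*

*(b) $F$ is locally $\mu$-Hölder on $R^n$ and locally $\nu$-Hölder on $\Omega$, with $(1+\mu)(1+\nu)>2$. This includes $\mu=\nu>\sqrt2-1$.*

*Proof.* A continuous mapping has some modulus $\omega_0$ on each closed ball. The quotient in (10) is $O(\omega_0(r)^2)$ in case (a). In case (b) it is $O(r^{(1+\mu)(1+\nu)-2})$. □

Case (a) already contains [4, Theorem 8].

**Theorem 8.** *Let $\sqrt2-1<\nu\le1$, and suppose that Condition B holds with $\omega_0(r)=\omega(r)=Lr^\nu$. For every $\varepsilon\in(0,1/2]$ there is an index*
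$$k\le C\varepsilon^{-2E}\log(1/\varepsilon)$$
*with $\|F_k\|\le\varepsilon$. The constant $C$ depends only on $\nu,L,R,\xi,\rho,\sigma$.*

*Proof.* Since $f_k\le LR^\nu$, the bound $M$ depends only on the listed quantities, as do all constants below. Suppose that $f_k>\varepsilon$ for $k\le N$. Call $k<N$ *long* if $D_k\ge c\varepsilon^E$, and *short* otherwise, where $c>0$ is a small constant. By (12), there are at most $R^2c^{-2}\varepsilon^{-2E}$ long indices.

Let $k$ be short. Since $\kappa\le2\nu^2$, we have $E\ge2/\nu$. So (12) gives $r^\nu\le Cc^{\nu/2}\varepsilon$. As $W\le Cr^\nu$, condition (15) holds if $c$ is small. If $t_k<\xi$, then (14) gives $r^{1+\nu}\ge\varepsilon D/C$. Therefore
$$\frac{W\|\gamma\|}{r}\le Cr^{\nu-1}D^\nu\le C\left(D^\kappa\varepsilon^{\nu-1}\right)^{1/(1+\nu)}\le Cc^{\kappa/(1+\nu)}\varepsilon^2 .$$
Thus (16) also holds if $c$ is small, and $\Phi$ doubles at every short index.

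If $k$ is long, then $r\ge D\ge c\varepsilon^E$, so $\Lambda\le C\varepsilon^{-E-1}$. By Lemma 1,
$$\Phi'\ge\min\left\{\frac{f'}{\Lambda^2},\frac{f'^2}{f\Lambda^3}\right\}\ge\frac{\varepsilon^{3E+5}}C.$$
Also $\Phi_0\ge\varepsilon^2$. Since $\Phi_k$ is bounded, each run of consecutive short indices has length $O(\log(1/\varepsilon))$. The bound on $N$ follows. □

## 4. Worst-Case Examples

In both examples we prescribe the iterates first and then interpolate a mapping through them. This approach is familiar from counterexamples for BFGS [12] and from complexity examples for steepest descent [13]. The parameters $\xi,\rho,\sigma$ are arbitrary and fixed.

**Theorem 9.** *Let $0<\mu\le\nu\le1$ and $(1+\mu)(1+\nu)\le2$, and let $\Omega=R^2_+$. There is a convex function on $R^2$ whose gradient $F$ is $\mu$-Hölder on $R^2$, is $\nu$-Hölder on $\Omega$, and vanishes at $0$, such that Algorithm 2 with $x_0=(3,0)$ gives $\|F_k\|\ge1$ for all $k$.*

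*Proof.* (1) *The iterates.* Put $\beta=12/13$. Since $\mu<1/2$, we can fix $c>0$ with $cA^{1/\mu}\le10^{-6}\rho A^2$ for $0<A\le17/16$. We construct
$$x_k=(u_k,0),\quad F_k=(\varphi_k,1),\quad s_k=v_k(\zeta_k,-1),\quad A_k=1-\varphi_k\zeta_k,$$
starting from $u_0=3$, $\varphi_0=1/4$, $\zeta_0=-1/4$ and $A_0=17/16$. For $k\geq1$ we maintain
$$\tfrac15\le\varphi_k<\varphi_{k-1},\qquad0<\zeta_k<5,\qquad0<A_k\le\min\{\beta A_{k-1},11A_{k-1}^2\}. \tag{17}$$

Suppose that $x_k,F_k,d_k$ are known, and let $d_k^{(2)}$ be the second component of $d_k$. Let $v_k$ be the largest of the numbers $\xi\rho^i|d_k^{(2)}|$, $i\ge0$, that does not exceed
$$V_k=\min\{cA_k^{1/\mu},\ \rho\ell_{k-1}/5\}.$$
Here $\ell_{k-1}$ is defined below, and the second entry is omitted for $k=0$. Prescribe
$$F(z_k)=(\varphi_k,1-\beta A_k).$$
Its second component is positive, and $\langle F(z_k),x_k-z_k\rangle=v_kA_k/13$. So (9) gives $x_{k+1}=(u_{k+1},0)$ with
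$$u_k-u_{k+1}=\frac{v_kA_k\varphi_k}{13[\varphi_k^2+(1-\beta A_k)^2]}\le\frac{v_k}2.$$
All $u_k$ exceed $2$, because $\sum v_k<1$. Put $\bar u_k=\min\{u_k,u_k+v_k\zeta_k\}$ and $\ell_k=(\bar u_k-u_{k+1})/2$. Then $\ell_0=3v_0/80$, and $\bar u_k=u_k$ for $k\ge1$. In all cases
$$v_kA_k/140\le\ell_k\le v_k/4. \tag{18}$$

Next we choose $\varphi'=\varphi-h$. Put $Z=1+\zeta^2$, $B=1-\varphi'\zeta$ and $\mathbf n=(1,\zeta)/\sqrt Z$. In the notation of Lemma 1,
$$w=-\tau\mathbf n,\quad\tau=\frac h{fvZ+h(-\zeta)^+},\quad b=\frac B{\sqrt Z},\quad q=\frac{\varphi'+\zeta-\tau B}{\sqrt Z}\,\mathbf n.$$
We take $h\in(0,200v/A]$ such that
$$\tau=1+(\varphi'+\zeta)/B. \tag{19}$$
To see that such an $h$ exists, note that $h\le A/5000$ and $|B-A|\le A/1000$ on this interval. At $h=0$ the left side of (19) is the smaller one. At $h=200v/A$ it is the larger one:

- For $k\ge1$, we have $fZ<27$, so the left side exceeds $7/A$, while the right side is at most $6.25/A$.
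- For $k=0$, the left side exceeds $1$, while the right side is $1-h/B$.

By (19), $q=-b\mathbf n$. So (6) gives
$$d'=\frac{\theta B}{Z}\bigl(1+(1+\tau)\zeta,\ -(1+\tau-\zeta)\bigr),\qquad1+\tau-\zeta=2+\frac{\varphi'Z}B, \tag{20}$$
and hence
$$A'=\frac{2B^2}{2B+\varphi'Z}.$$
Since $\sum A_j<14$, we have $\varphi'>1/5$. Since $B\le17/16$, we get $A'\le85B/93\le\beta A$ and $A'\le10B^2\le11A^2$. By (20), $\zeta'>0$, where for $k=0$ we use $\tau<1$. Finally, $A'>0$ gives $\zeta'<5$. This proves (17).

(2) *The size of the steps.* For $k\ge1$ we have $g<0$ and $\theta=1/f$, so (20) gives $|d_{k+1}^{(2)}|\ge1/6$. As $V_k\to0$, it follows that $v_k\ge\rho V_k$ for large $k$. Put $X_k=v_kA_k^{-1/\mu}$. By (17) and (18), for large $k$,
$$X_{k+1}\ge\min\left\{\rho c,\ \frac{\rho^2A_k^{1-1/\mu}}{700\cdot11^{1/\mu}}X_k\right\}\ge\min\{\rho c,X_k\}.$$
Thus, for some $c'>0$ and all $k$,
$$c'A_k^{1/\mu}\le v_k\le cA_k^{1/\mu}. \tag{21}$$

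(3) *The mapping.* Let $\varphi(\cdot)$ be the continuous function that rises affinely from $\varphi_{k+1}$ to $\varphi_k$ on $[\bar u_k-\ell_k,\bar u_k]$ and is constant on the complementary intervals. Let $J$ be the continuous piecewise affine function with nodes
$$J(v_k)=\beta A_k,\qquad J(v_k/\rho)=A_k,$$
extended by $0$ on $(-\infty,0]$ and by $A_0$ on $[v_0/\rho,\infty)$. Both functions are bounded and nondecreasing. With $\varphi_\infty=\lim\varphi_k$ and $\pi(t)=\min\{1,(1-5t)^+\}$, define
$$F(u,v)=\bigl(\varphi(u),\,1-J(-v)\bigr)-\pi(\varphi_\infty u+v)\,(\varphi_\infty,1).$$
This is a sum of three gradients of convex functions, and $F(0)=0$.

The last term vanishes on every segment $[x_k,x_k+s_k/\rho]$. Also $v_k\zeta_k\le\ell_{k-1}$ for $k\ge1$. Hence $F$ takes the prescribed values at $x_k$ and $z_k$. The point $z_k$ passes (8), because $v_kA_k/13\ge26v_k^2\ge\sigma r_k^2$. On the other hand,
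$$\langle F(x_k+s_k/\rho),(\zeta_k,-1)\rangle\ge\varphi_k\zeta_k-1+A_k=0,$$
so by monotonicity every longer trial step fails. Therefore Algorithm 2 generates exactly these iterates, and $\|F_k\|\ge1$.

(4) *Hölder continuity.* Consider a continuous nondecreasing function that is affine on intervals $I_0,I_1,\dots$, ordered from right to left, and constant on the complementary intervals. Suppose that its total rise on $I_k\cup I_{k+1}\cup\cdots$ is at most $C|I_k|^\lambda$ for every $k$. Then it is $\lambda$-Hölder. Indeed, let $I_k$ be the rightmost interval meeting $[x,y]$. Either $I_{k+1}\subset[x,y]$, or only $I_k$ and $I_{k+1}$ contribute. In both cases the rise on $[x,y]$ is at most $2C(y-x)^\lambda$.

By (21), this criterion applies to $J$ with $\lambda=\mu$. For $\varphi$, (17), (18) and (21) give
$$\varphi_k-\varphi_\infty\le CA_k^{1/\mu-1},\qquad\ell_k\ge A_k^{1/\mu+1}/C.$$
The hypothesis on $\mu,\nu$ says exactly that $1/\mu-1\ge\nu(1/\mu+1)$. So $\varphi$ is $\nu$-Hölder. Being bounded, it is also $\mu$-Hölder. Since $\pi$ is bounded and Lipschitz, and $J(-v)=0$ on $\Omega$, the proof is complete. □

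**Theorem 10.** *Let $\sqrt2-1<\nu\le1$ and $\Omega=R^3$. There are $L,c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are a $\nu$-Hölder mapping $F$ with constant $L$, whose only zero is the Minty point $0$, and a point $x_0$ with $\|x_0\|\le3$, such that $\|F_k\|>\varepsilon$ for all $k\le c\varepsilon^{-2E}$.*

*Proof.* The iterates will descend slowly along a helix, with directions almost orthogonal to $F_k$. Write points as $(X,Y)\in\mathbb C\times R$, identify horizontal vectors with complex numbers, and let $\mathbf j=(0,1)$. Put
$$\beta_0=\rho^2/1024,\qquad U=(2/\beta_0)(2/\beta_0+2).$$
We first fix a small $\delta_*>0$ and then take $\varepsilon$ small. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small in this way, uniformly in $k$. Constants do not depend on $\varepsilon$.

With $c_0\in(\rho,1]$ chosen below, define
$$\delta(Y)=\varepsilon^{1/\kappa}+(Y-2)^+,\quad r(Y)=c_0(\varepsilon\delta(Y))^{1/\nu},\quad\psi(Y)=2U\delta(Y)r(Y)+(Y-2)^+.$$
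For $x_k=(X_k,Y_k)$ with $k\ge1$, write
$$\delta_k=\delta(Y_k),\quad r_k=r(Y_k),\quad\ell_k=\delta_kr_k,\quad h_k=\varepsilon r_k/\delta_k.$$
We will have $Y_k\le2+\delta_*$, so $\delta_k=o(1)$. Since $\varepsilon\le\delta_k^\kappa$,
$$r_k\le\delta_k^{2+\nu},\qquad h_k\le\varepsilon\delta_k^{1+\nu}\le\ell_k^\nu/\rho. \tag{22}$$
For $k\ge1$ we keep $d_k$ horizontal and $|X_k|=1$, and we maintain
$$F_k=-if_kX_k,\quad|f_k-\varepsilon|\le h_k,\quad u_k:=\frac{a_k}{f_k\delta_k}\in[3,U],\quad r_k\in\{\xi\rho^j\|d_k\|:j\ge0\}. \tag{23}$$

(1) *The first iteration.* Let $x_1=(1,2+\delta_*)$ and $F_1=-i\varepsilon$. Put
$$e_0=4\delta_1i-\sqrt{1-16\delta_1^2},\qquad f_0=4\delta_1\varepsilon,\qquad F_0=-f_0e_0.$$
Let $r_0$ be the largest number $\xi\rho^jf_0$, $j\ge0$, not exceeding $4\delta_1\varepsilon^{1/\nu}$. Then $r_0\ge4\min\{\xi,\rho\}\delta_1\varepsilon^{1/\nu}$. Set
$$x_0=x_1+\tfrac12r_0(\mathbf j-e_0),\qquad z_0=x_0+r_0e_0,\qquad F(z_0)=f_0(\mathbf j-e_0).$$
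These data satisfy (8) and (9). Here $g=0$, and $q$ is a positive multiple of $w$. By (6), $\|d_1\|\ge1$, and the angle between $e_1$ and $e_0$ is at most $1/\tau=o(\delta_1)$. So $u_1=4+o(1)$. We choose $c_0$ so that the last condition of (23) holds for $k=1$.

(2) *The later iterations.* Assume (23). Then $e=(iu\delta\pm\sqrt{1-u^2\delta^2})X$. Put $z=x+re$ and
$$x'=\bigl(X\exp(i\vartheta),\ Y-\psi(Y)\vartheta\bigr),\qquad F(z)=\varepsilon(x-x')/\vartheta,$$
where $\vartheta>0$ is chosen so that $x-x'\perp z-x'$. This condition reads
$$2(1-\cos\vartheta)+\psi^2\vartheta^2=r\left[u\delta\sin\vartheta\mp\sqrt{1-u^2\delta^2}\,(1-\cos\vartheta)\right].$$
By the intermediate value theorem it has a root $\vartheta=u\ell(1+o(1))$. With this root (9) holds. So does (8), because
$$-\langle F(z),e\rangle=\varepsilon u\delta(1+o(1))\ge r^\nu\ge\sigma r.$$
Moreover $\vartheta\le\psi$, so as long as $Y'\ge1$,
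$$\langle F(z),z\rangle=\langle F(z),x'\rangle\ge\varepsilon(\psi Y'-\vartheta/2)\ge0. \tag{24}$$
The quantities $\delta,r,\ell,h$ change by factors $1+o(1)$ in one iteration.

Put $F'=-if'X'$. We take $f'=f-\beta h$ if $f\ge\varepsilon$ (a *down step*) and $f'=f+\beta h$ otherwise (an *up step*), with $\beta\in[\beta_0,1/4]$ still free. In the formulas below the upper sign refers to a down step. Let $\mathbf n\perp e$ be the horizontal unit vector with $\langle F_k,\mathbf n\rangle>0$. From $\gamma=\pm\beta h\,iX+O(\varepsilon\ell)$ we get
$$g=\varepsilon r(\pm\beta u+o(1)),\qquad\langle\gamma,\mathbf n\rangle=\mp\beta h(1+o(1)).$$
Let $K=1+\beta u$ for a down step and $K=1$ for an up step. Up to factors $1+o(1)$,
$$m=\varepsilon rK,\quad b=\varepsilon u\delta,\quad w=\mp\frac\beta{K\delta}\mathbf n,\quad q=\varepsilon(1+\beta u)^{\mp1}\mathbf n.$$
By (6) and (7), again up to factors $1+o(1)$,
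$$\begin{aligned}&\text{down step:}&\delta\|d'\|&=\beta(1+\beta u)^{-3},&u'&=1/\beta,\\&\text{up step:}&\delta\|d'\|&=\beta(1+\beta u),&u'&=u+1/\beta.\end{aligned} \tag{25}$$

As $\beta$ ranges over $[\beta_0,1/4]$, each expression for $\delta\|d'\|$ varies by a factor of at least $2/\rho$. This is clear for an up step. For a down step, compare $\beta=\rho/64$ with $\beta_0$ if $\rho u/64\le1$, and with $1/4$ otherwise. Now $\|d'\|$ is continuous in $\beta$, $r'$ does not depend on $\beta$, and $r'<\xi\|d'\|$. So we can choose $\beta$ such that $r'=\xi\rho^j\|d'\|$ for some $j\ge0$.

We have $|f'-\varepsilon|\le(1-\beta_0)h\le h'$. Each up step lowers $(\varepsilon-f)/h\in(0,1]$ by at least $\beta_0/2$, so there are at most $2/\beta_0+1$ consecutive up steps. By (25), $u'\ge3$ always, $u'\le2/\beta_0$ after a down step, and $u'\le u+2/\beta_0$ after an up step. The step with $k=1$ is a down step. Hence $u'\le U$, and (23) is preserved.

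We stop at the first $N$ with $Y_N\le3/2$. Every iteration lowers $Y$ by $o(1)$. Below height $2$ it lowers $Y$ by at most $4U^2\ell^2$, which is at most $4U^2\varepsilon^{2E}$ by (22). Thus $N\ge c\varepsilon^{-2E}$, and $f_k\ge4\delta_*\varepsilon$ for $k\le N$.

(3) *Separation.* We claim that, for $1\le j\le k$, any two of the constructed points with indices $j$ and $k$ are at distance at least $\ell_j\ge\ell_k$. This is clear if $Y_j-Y_k\ge\ell_j$. Otherwise, the scales at all intermediate indices agree up to $1+o(1)$. In particular $\psi\ge\ell_j$ there, so $\vartheta_j+\dots+\vartheta_{k-1}\le1$.

For an $x$-point and a $z$-point, the distances from the axis then differ by $r_j(1+o(1))>\ell_j$. For points of the same kind, note that the polar angle of $z_l$ exceeds that of $x_l$ by $\vartheta_l(1+o(1))$. Their polar angles therefore differ by an amount between $2\ell_j$ and $1+o(1)$. This proves the claim.

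Hence the balls of radius $\ell_k/3$ about $x_k,z_k$, $1\le k\le N$, are disjoint. Add balls of radius $(1-\rho)r_0/4$ about $x_0$, $z_0$ and the longer trial points of iteration $0$. These centres lie at height $Y_1+r_0/2$, and $\ell_1=o(r_0)$. So all the balls are disjoint.

(4) *The mapping.* Let $\chi_1(t)=\min\{1,2|t|\}$. Let $\chi_2$ be a Lipschitz function that is $0$ for $|t|\le\rho^{-1/3}$ and $\operatorname{sign}t$ for $|t|\ge\rho^{-2/3}$. On $T=\{|X|\le3,\ 1/2\le Y\le4\}$ put
$$\zeta=\frac{|X|-1}{r(Y)},\qquad G=\varepsilon\bigl(-iX+2U\delta(Y)\chi_2(\zeta)X,\ \psi(Y)\chi_1(\zeta)\bigr).$$
The terms containing $\chi_1,\chi_2$ are $O(r(Y)^\nu)$, their derivatives are $O(r(Y)^{\nu-1})$, and $r(\cdot)$ is $1$-Lipschitz. Use the derivative bound for two points closer than half the larger of their values of $r$, and the size bound otherwise. This shows that $G$ is $\nu$-Hölder uniformly in $\varepsilon$.

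At $x_k,z_k$ with $k\ge1$, the prescribed values differ from $G$ by $O(h_k)=O(\ell_k^\nu)$. Prescribe the value $0$ at the longer trial points of iteration $0$. At the points of that iteration, the differences from $G$ are $O(\varepsilon)=O(r_0^\nu)$. Correct each difference by a conical bump supported in the corresponding ball, and call the result $H$. The supports are disjoint, so $H$ is uniformly $\nu$-Hölder.

Let $\mathcal P=\{x_k,z_k:k\le N\}$. Let $\Theta\ge0$ be a fixed Lipschitz function supported in $T$ and equal to $1$ on $\{|X|\le2,\ 1\le Y\le3\}$. Define
$$F(x)=\Theta(x)\left[H(x)+\frac{(-\langle H(x),x\rangle)^+}{Y}\,\mathbf j\right]+\varepsilon\min\{1,\operatorname{dist}(x,\mathcal P)\}\frac{x}{\max\{1,\|x\|\}}. \tag{26}$$
Then $F$ is uniformly $\nu$-Hölder, $\|F\|\le C\varepsilon$, and $\langle F(x),x\rangle\ge0$, with strict inequality outside $\mathcal P\cup\{0\}$. On $\mathcal P$ we have $\langle H(x),x\rangle\ge0$, by (23), (24) and the choice of $e_0$. So $F$ takes the prescribed nonzero values there, and $0$ is its only zero.

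(5) *The line search.* It remains to check that every trial point $x_k+te_k$ with $t\ge r_k/\rho$ is rejected, that is, that $-\langle F,e_k\rangle<\sigma t$ there. This is automatic if $t>C\varepsilon/\sigma$.

Let $t\le C\varepsilon/\sigma$. For $k\ge1$ we have $|\zeta|\ge(1+o(1))/\rho$ at the trial point, and its height is at most $Y_1$. It therefore lies outside all the balls, and
$$\langle H,e_k\rangle=-\varepsilon u_k\delta_k+2U\varepsilon\delta_k(1+o(1))>0.$$
For $k=0$ we have $H=0$ there. Since $e_k$ is horizontal, (26) gives $-\langle F,e_k\rangle\le\varepsilon t<\sigma t$ in both cases.

Thus Algorithm 2 generates the constructed iterates. Replacing $\varepsilon$ by $\varepsilon/(2\delta_*)$ gives the statement. □

## 5. Conclusions

For solvable monotone equations, the SCALCG projection method converges for all locally $\nu$-Hölder mappings exactly when $\nu>\sqrt2-1$. In particular, the convergence under continuity alone that is known for methods satisfying (3) does not hold for this method. Above the threshold, the worst-case complexity exponent for globally Hölder mappings with a Minty point is $2(3+\nu)/(\nu^2+2\nu-1)$. For monotone mappings this exponent is an upper bound, and we have not determined whether it can be lowered in that subclass.

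## References

[1] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1998.

[2] M. V. Solodov and B. F. Svaiter, "A new projection method for variational inequality problems," *SIAM Journal on Control and Optimization*, vol. 37, pp. 765–776, 1999.

[3] C. Wang, Y. Wang, and C. Xu, "A projection method for a system of nonlinear monotone equations with convex constraints," *Mathematical Methods of Operations Research*, vol. 66, pp. 33–46, 2007.

[4] S. Wang and H. Guan, "A scaled conjugate gradient method for solving monotone nonlinear equations with convex constraints," *Journal of Applied Mathematics*, vol. 2013, Article ID 286486, 2013.

[5] N. Andrei, "A scaled BFGS preconditioned conjugate gradient algorithm for unconstrained optimization," *Applied Mathematics Letters*, vol. 20, pp. 645–650, 2007.

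[6] Y. H. Xiao and H. Zhu, "A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing," *Journal of Mathematical Analysis and Applications*, vol. 405, pp. 310–319, 2013.

[7] Y. Ou and L. Li, "A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations," *Numerical Algorithms*, vol. 93, 2023.

[8] J. Jin, H. Wang, and K. Deng, "Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations," arXiv:2403.14924, 2024.

[9] A. H. Ibrahim, M. Alshahrani, and S. Al-Homidan, "Two classes of spectral three-term derivative-free method for solving nonlinear equations with application," *Numerical Algorithms*, vol. 96, 2024.

[10] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

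[11] A. Asl and M. L. Overton, "Analysis of limited-memory BFGS on a class of nonsmooth convex functions," arXiv:1810.00292, 2018.

[12] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM Journal on Optimization*, vol. 13, pp. 693–701, 2002.

[13] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, pp. 2833–2852, 2010.
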